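# Anonymizing Unstructured Data on the Fly

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-valued records, such as search sessions and market baskets, can be made $k$-anonymous by adding and deleting items. Known approximation algorithms need the whole dataset in advance, and their output does not resist an attacker who contributes records. We give a polynomial-time algorithm that edits each record the moment it arrives, is $(\varepsilon,\delta)$-differentially private, and competes with every $k$-anonymization in hindsight, record by record. For any fixed $\gamma>0$, all but an expected $\gamma$ fraction of the records are released with at most $1+\gamma$ times as many edits as the $k$-anonymization makes to them. This holds once $k\ge\tilde O(\sqrt r/\varepsilon)$, where $r$ is the largest number of edits that the $k$-anonymization makes to a record. The condition on $k$ is optimal up to logarithmic factors. Our main tool is a differentially private algorithm for online set cover.

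## 1. Introduction

Suppose that a search engine wants to share its users' sessions with researchers. Motwani and Nabar [22] modeled a session as a set of keywords, and asked for the fewest additions and deletions that make every session equal to $k-1$ others. They gave a constant-factor approximation and left three questions open. Can records be anonymized as they arrive? Can an algorithm with a provable guarantee scale to massive logs? And how much privacy does the resulting release provide?

The last question has received discouraging answers. Götz et al. [13] pointed out that an attacker with $k-1$ fake accounts defeats the scheme. Amin et al. [3] study how search records can be relinked into sessions after their identifiers are removed. Differential privacy protects against such attacks. However, the standard private releases of search logs [13, 17] report frequent keywords and queries, rather than whole edited records.

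We show that, above a threshold on $k$, an algorithm can be both online and differentially private while losing almost nothing against the *optimal offline* $k$-anonymization. It knows neither $k$ nor the groups, and records arrive in arbitrary order. Our contributions are as follows.

- In Section 4.2 we give a private algorithm for online set cover. If $\mathrm{OPT}$ sets cover the stream, it publishes $\mathrm{OPT}\cdot\mathrm{polylog}$ sets, and only $\mathrm{OPT}\cdot\mathrm{polylog}/\varepsilon$ elements are uncovered on arrival (Theorem 1).
- In Section 4.5 we prove the main result (Theorem 2). A private online anonymizer matches any $k$-anonymization within a factor $1+\gamma$ on almost every record, provided $k\ge\tilde O(\sqrt r/\varepsilon)$. The bound is independent of the number of possible items and only polylogarithmic in the record length.
- In Section 5 we obtain a constant factor in close to linear time, and extend the approach to suppression and generalization. We also show that $\sqrt r/\varepsilon$ is necessary, and that $r/\varepsilon$ is necessary if items may only be deleted.

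Our algorithm withholds a small fraction of the records, and it guarantees differential privacy in place of groups of size $k$. Section 5.4 discusses these and other limitations.

## 2. Related Work

Motwani and Nabar reduce their problem to lower-bounded facility location, for which Ahmadian and Swamy [1] give a ratio of 82.6. The scalable algorithm of Epasto et al. [11] has ratio $O(k)$ for the sum of distances. Stream anonymizers [5, 15] have been proposed, but we know of none with a guarantee against the optimal offline $k$-anonymization.

Li, Qardaji and Su [20] show that sampling followed by a safe form of $k$-anonymization is differentially private. Soria-Comas et al. [24] use microaggregation to reduce noise. Neither work competes with the best data-dependent grouping. Götz et al. [13] compare the two privacy notions experimentally.

The closest guarantees are for private Euclidean clustering, both offline [12] and under continual observation [6, 8, 27]. With $q$ centers in dimension $d$, their additive error is at least of order $q\sqrt d$ times the diameter, up to logarithmic factors. For instance, the online algorithm of Cohen et al. [6] has a constant ratio and additive error $\tilde O(q^{2.5}\sqrt d/\varepsilon)$ at unit diameter. In our problem $q$ can be $n/k$, and $d$ is the size of the vocabulary, so these errors can exceed the size of the dataset.

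We build on several known ideas.

- Gupta et al. [14] introduced private offline set cover. Charging an individual only for the publications that concern her comes from their work and from [7, 16].
- Exponential weights and randomized rounding for online set cover are due to Alon et al. [2].
- Our sketch is a sparse version of that of Kushilevitz, Ostrovsky and Rabani [18]. Constant-size samples for Hamming centers appear in [19].
- Our learner is online gradient descent [26]. Mahpud and Sheffet [21] use related noisy updates for Euclidean enclosing balls.
- The $\sqrt r$ lower bound adapts padded fingerprinting codes [4, 23, 25].

The main new step is making online set cover private when an element can lie in any number of published sets.

## 3. Definitions

A dataset is a sequence $D=(S_1,\dots,S_n)$, $n\ge2$, of subsets of a finite universe $U$, each of size at most $L$. We identify sets with their indicator vectors and write $d(S,T)=|S\triangle T|$. The numbers $n$ and $L$ are public, and $D$ is fixed in advance.

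**Definition 1.** ($k$-Anonymization) A $k$-anonymization of $D$ is a sequence $(R_1,\dots,R_n)$ of sets in which every set that occurs does so at least $k$ times. Its *groups* are the classes of indices with equal $R_i$. We write $r_i=d(S_i,R_i)$, and $r_G=\min(L,\max_{i\in G}r_i)$ for a group $G$. Let $\mathrm{OPT}_k$ be the least possible value of $\sum_i r_i$.

**Definition 2.** (Online Anonymizer) In round $i$, an online anonymizer reads $S_i$. It immediately either withholds the record or replaces it by a *template* $T_i$, a set published in an earlier round. It may then publish new templates and release copies of templates, at most $n$ copies over all rounds. Copies are secretly matched to distinct records that were replaced by that template, and these records count as *released*. A copy without such a record is *spurious*. Record $i$ is *served with ratio $A$* if it is released and $d(S_i,T_i)\le Ar_i$.

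**Definition 3.** (Differential Privacy [9, 10]) The *transcript* is everything made public, with its timing. An algorithm is $(\varepsilon,\delta)$-private if $\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta$ for every set $E$ of transcripts and all *neighbors* $D,D'$, that is, datasets differing in one position.

**Example 1.** Let $S_i=\{e_1,e_2,e_3,f_i\}$, with distinct items $f_1,\dots,f_k$. Deleting each $f_i$ gives a $k$-anonymization with $r_i=1$. An online anonymizer must learn the template $\{e_1,e_2,e_3\}$ from the first arrivals, so it cannot serve all records. The difficulty in general is that many groups overlap, and a record does not reveal which group it belongs to.

Throughout, $0<\varepsilon,\gamma\le1$ and $0<\delta\le1/2$. We put
$$\Lambda=\ln\frac{nL}{\varepsilon\delta\gamma},\qquad \ell=1+\lceil\ln n\rceil,$$
and $C$ denotes a sufficiently large absolute constant. Real arithmetic and sampling from standard distributions take unit time.

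The *privacy loss* of a transcript is the logarithm of the ratio of its densities under $D$ and $D'$. It is the sum of the losses of the individual steps. To prove privacy, it suffices to show that for all neighbors the loss exceeds $\varepsilon$ with probability at most $\delta$ under $D$.

## 4. Approximation Algorithms

At each distance scale we cover the records by random *buckets*, each of which fits approximately in a Hamming ball. Online set cover selects a few buckets, and a learner inside each selected bucket finds templates. We begin with the primitive used in all of these steps.

### 4.1 Gates

Fix $0<\eta\le1$. A *gate* consists of a threshold $\theta$ and a condition on pairs $(i,S)$. Both are determined by the transcript so far and by random choices independent of the data. The gate's *count* $N$ is the number of records $(i,S_i)$ meeting the condition. The gate opens with probability $1/(1+e^{-\eta(N-\theta)})$, and the outcome is added to the transcript.

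When a gate opens, it *charges* every pair meeting its condition. It *errs by $w$* if it opens with $N\le\theta-w$ or stays shut with $N\ge\theta+w$. This has probability at most $e^{-\eta w}$.

**Proposition 1.** *Suppose that on every transcript each pair is charged at most $H$ times. Then for any $m>0$, the gates contribute at most $\eta(10H+4m)$ to the privacy loss, except with probability $e^{-m}$.*

*Proof.* Condition on the data-independent choices, and let $D,D'$ differ at $i$. Only gates whose condition is met by $(i,S_i)$ or $(i,S_i')$ contribute, and their counts under $D$ and $D'$ differ by at most one. At most $2H$ of them open, each with loss at most $\eta$.

Let $p_j$ be the opening probability under $D$ of the $j$th such gate, and let $X_j$ indicate that it opens. If it stays shut, its loss is at most $\ln(1+p_j(e^\eta-1))\le2\eta p_j$. Since $\mathbb E[e^{-X_j}\mid\text{past}]\le e^{-p_j/2}$, the process $\exp\sum_j(p_j/2-X_j)$ is a supermartingale. Hence $\sum_jp_j\le2(2H+m)$ except with probability $e^{-m}$. ∎

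### 4.2 Private Online Set Cover

Let $\mathcal F$ be a public family of at most $2^m$ sets, and let $x_1,\dots,x_n$ be a private stream of elements. An element is *missed* if it lies in no set published before its arrival.

It is natural to publish a set once it contains many missed elements. But one element could then influence arbitrarily many publications, so we retire an element after $K$ of them. This creates a second danger: a burst of overlapping sets could retire all the evidence collected for other sets. Random thresholds prevent this.

Let $K$ be a positive integer, put $\tau=m\Delta$, and assume
$$m\ge2\ln(4n),\qquad 2\le\Delta\le(e/2)^m,\qquad \eta\Delta\ge2m. \tag{1}$$

> **Algorithm 1: Online set cover**
>
> Draw $\theta_F=\tau-\Delta E_F$ for each $F\in\mathcal F$, where the $E_F$ are independent exponentials of mean 1. In round $t$:
>
> 1. If $x_t$ is missed, make it *live*.
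> 2. For each unpublished $F$, in a fixed order, run a gate with threshold $\theta_F$ on the live elements of $F$. If it opens, publish $F$, and *retire* every element that has now been charged $K$ times. Retired elements are no longer live.

Whether an element is live depends only on the element, its arrival time and the transcript. So these are valid gates, and Proposition 1 applies with $H=K$.

**Proposition 2.** *Let $u$ be the expected number of missed elements.*

*(a) The expected number of published sets is at most $72\ell u/\Delta$.*

*(b) For any fixed $\mathcal G\subseteq\mathcal F$, the expected number of missed elements in $\bigcup\mathcal G$ is at most $2\tau|\mathcal G|+144\ell mu/K+1$.*

*Proof.* (a) Let $p_j$ be the probability that gate $j$ opens, conditioned on earlier outcomes but *not* on the thresholds. These outcomes determine all counts up to and including that of gate $j$. Their likelihood factors over $F$, so the thresholds remain independent given the outcomes. Consequently
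$$s_F=\prod_{\text{gates } j \text{ of } F\text{ so far}}(1-p_j)$$
is the probability that, with a fresh threshold and fresh coins, all these gates would stay shut on the same counts.

Let $N_F$ be the largest count seen by a gate of $F$ so far, initially 0, and define
$$w_F=\min\{1,e^{(N_F-\tau)/\Delta}\},\qquad P_F=\sum_{\text{gates } j \text{ of } F\text{ so far}}p_j,\qquad \Phi=\sum_Fw_F .$$
A fresh threshold is at most $N_F$ with probability $w_F$, and $w_F\ge e^{-m}$. So after the first gate of $F$,
$$w_F/2\le1-s_F\le e\,w_F+ne^{-\eta\Delta}\le3w_F. \tag{2}$$
It follows that $w_F\le2P_F+e^{-m}$ at all times. Also, while $w_F\le1/6$, we have $P_F\le-\ln s_F\le6w_F$.

Call a gate of $F$ *early* if $w_F\le1/6$ when its count is included. This is known before its outcome. Thus the expected number of early openings is $\mathbb E\sum_{j\text{ early}}p_j\le6\,\mathbb E\Phi$, with $\Phi$ evaluated at the end. Every other published set has $w_F>1/6$. The expected number of published sets is therefore at most $12\,\mathbb E\Phi$.

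Initially $\Phi\le(2/e)^m\le1/\Delta\le1/2$. Let $I_t$ indicate that $x_t$ is missed, and let $Y_t=\sum_{F\ni x_t}P_F$ at the start of round $t$. In that round $N_F$ can grow only if $I_t=1$ and $x_t\in F$, and then by at most one. So $\Phi$ grows by at most
$$(e^{1/\Delta}-1)\,I_t\sum_{F\ni x_t}w_F\le\frac2\Delta\, I_t\,(2Y_t+1/2).$$

Now follow the gates of the sets containing $x_t$. The indicator that none has opened, multiplied by $\exp\sum p_j$, is a supermartingale because $(1-p)e^p\le1$. Hence $\Pr[I_tY_t>y]\le e^{-y}$, and so $\mathbb E[I_tY_t]\le\mathbb E[I_t]\ln n+1/n$. The first element is always missed, so $u\ge1$. Summing over $t$ gives
$$\mathbb E\Phi\le(5+u+4u\ln n)/\Delta\le6\ell u/\Delta .$$

(b) Some gate errs by $\Delta$ with probability at most $n2^me^{-2m}\le1/n$, which contributes at most 1 to the expectation. Otherwise an unpublished set never holds more than $\tau+\Delta+1\le2\tau$ live elements. A published set gains no live elements. So at most $2\tau|\mathcal G|$ elements of $\bigcup\mathcal G$ are live at the end.

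The other missed elements are retired. Each publication makes at most $2\tau$ charges, and each retirement needs $K$. Part (a) now bounds the expected number of retirements by $144\ell mu/K$. ∎

**Theorem 1.** *Let $m=\lceil C\ln(n|\mathcal F|/(\varepsilon\delta))\rceil$. There is an $(\varepsilon,\delta)$-private online algorithm, with running time polynomial in $n$ and $|\mathcal F|$, with the following property. If $\mathrm{OPT}$ sets cover the stream, then in expectation it publishes $O(m\log n)\cdot\mathrm{OPT}$ sets and misses $O(m^3\log n/\varepsilon)\cdot\mathrm{OPT}$ elements.*

*Proof.* Take $K=288\ell m$, $\eta=\varepsilon/(14K)$ and $\Delta=2m/\eta$. Then (1) holds, and Proposition 1 gives privacy. Applied to an optimal cover, Proposition 2(b) gives $u\le2\tau\,\mathrm{OPT}+u/2+1$. Substitute this into Proposition 2(a). ∎

### 4.3 Replacing Balls by Buckets

There are too many Hamming balls to use them as $\mathcal F$, so we take balls in a short sketch. Preserving pairwise distances is not enough, because it determines the radius of a set only within a factor of two. Set
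$$\alpha=1/\lceil10/\gamma\rceil,\qquad s=4/\alpha^2,\qquad \lambda=\alpha/(4s),\qquad m=\lceil C\Lambda/\alpha^7\rceil .$$

For a scale $\rho\ge1/2$, draw $m$ independent subsets of $U$, each containing every item independently with probability $q=\lambda/\rho$. The sketch $h(S)\in\{0,1\}^m$ lists the parities of the intersections of $S$ with these subsets. For $z\in\{0,1\}^m$, define the bucket
$$B_z=\{S: d(h(S),z)\le(1+\alpha)\lambda m\}.$$

**Proposition 3.** *Let $\pi_0=e^{-\alpha^2\lambda m/3}$. If $d(S,R)\le\rho$, then $S\in B_{h(R)}$ except with probability $\pi_0$. For any collection $X$ of at most $n+1$ records, the following hold for all $z$ at once, except with probability $2(n+1)^s\pi_0$.*

*(i) Any two records of $X\cap B_z$ are at distance at most $4\rho$.*

*(ii) For every distribution on $X\cap B_z$, some set $c^*$ has $\mathbb E\,d(S,c^*)\le(1+6\alpha)\rho$.*

*Proof.* Sets at distance $d$ differ in a given bit with probability $(1-(1-2q)^d)/2$. This is at most $\lambda$ if $d\le\rho$, and at least $(1-e^{-8\lambda})/2\ge3.5\lambda$ if $d>4\rho$. Sketches in a common bucket differ in at most $3\lambda m$ bits. Chernoff bounds give the first claim, and give (i) with failure probability at most $(n+1)^2\pi_0$.

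For a distribution on sets with item frequencies $\mu_e$, put $\mathrm{med}=\sum_e\min(\mu_e,1-\mu_e)$. This is the least expected distance to a single set. Consider an $s$-tuple from $X$ with diameter at most $4\rho$ and $\mathrm{med}\ge(1+4\alpha)\rho$.

At most $4\rho s$ items are nonconstant on the tuple. If a random subset contains exactly one of them, its sketch bit reproduces that item's column or the complement. So the minority fraction of each bit has expectation at least
$$q(1-4\rho sq)\,\mathrm{med}\ge(1-\alpha)(1+4\alpha)\lambda\ge(1+2\alpha)\lambda .$$
Except with probability $\pi_0$, these $m$ independent fractions sum to more than $(1+\alpha)\lambda m$. In that case no bucket contains the tuple. By a union bound and (i), we may assume that every $s$-tuple in a bucket has $\mathrm{med}<(1+4\alpha)\rho$.

Now sample $s$ records from any distribution on $X\cap B_z$. Fix an item. Let $p\le1/2$ be the probability of its minority value, and $\hat p$ the sample frequency of that value. Then $\mathbb E\min(\hat p,1-\hat p)=p-\mathbb E(2\hat p-1)_+$.

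- If $p\ge1/4$, the last term is at most $\mathbb E|\hat p-p|\le1/(2\sqrt s)\le\alpha p$.
- If $p<1/4$, then $(2\hat p-1)_+\le2(\hat p-p)^2$, so the last term is at most $2p/s\le\alpha p$.

Summing over items, the distribution has $\mathrm{med}\le(1+4\alpha)\rho/(1-\alpha)\le(1+6\alpha)\rho$. ∎

### 4.4 Learning Templates within a Bucket

Let $\beta=\alpha/204$, and let $b$ be a batch size. A learner keeps a batch of records and a vector $c\in[0,1]^U$, initially undefined. The entries of $c$ are multiples of $\beta^2$.

The learner's current templates are the level sets $\{e:c_e\ge j\beta^2\}$ for $1\le j\le\beta^{-2}$. Their average distance to a record $x$ is $\|x-c\|_1$, so the nearest one is at least that close.

> **Algorithm 2: Learner at scale $\rho$**
>
> 1. When handed a record $x$: if $c$ is defined and $\|x-c\|_1\le(1+8\alpha)\rho$, *offer* it the nearest current template. Otherwise add $x$ to the batch.
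> 2. In every round, run a gate with threshold $2b$ on the batch. If it opens:
>    - Let $\mu$ be the mean of the batch (zero if it is empty). Draw independent $\xi_e\sim N(0,\beta^2/m)$, conditioned on $|\xi_e|\le\beta/4$.
>    - Let $g_e$ be $2(\mu_e+\xi_e)-1$, rounded to the nearest multiple of $\beta$.
>    - If $c$ is undefined, set it to the indicator of $\{e:g_e>0\}$. Otherwise replace it by $c+\beta g$, clipped to $[0,1]^U$.
>    - Publish the new templates and empty the batch.

Note that $|g_e-(2\mu_e-1)|\le\beta$. An item with $\mu_e=0$ that is outside the support of $c$ stays outside it. So noise need never be drawn for unseen items.

**Proposition 4.** *Suppose that the records handed to a learner satisfy (i) and (ii), and that its gate never opens on an empty batch. Then the gate opens fewer than $\beta^{-2}$ times.*

*Proof.* Let $\mu_0$ be the mean of the first batch, and let $a$ be the first value of $c$. Every handed record $x$ has $\|x-\mu_0\|_1\le4\rho$. Each item on which $x$ and $a$ differ contributes at least $0.4$ to this norm. Hence $d(x,a)\le10\rho$.

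Suppose $M\ge1$ further batches are completed. Let batch $t$ have mean $\mu_t$ and move the vector from $c_t$ to $c_{t+1}$ using $g_t$, where $c_1=a$. Let $f_t(c)$ be the average of $\|x-c\|_1$ over batch $t$. Then $f_t(c_t)>(1+8\alpha)\rho$.

Applying (ii) to the uniform mixture of the batches gives a set $c^*$ with $\sum_tf_t(c^*)\le(1+6\alpha)\rho M$. In particular, $\|c^*-a\|_2^2=d(c^*,a)\le12\rho$.

On the cube, $f_t$ is affine with gradient $\mathbf 1-2\mu_t$. Also $\|c^*-c_t\|_1\le f_t(c_t)+f_t(c^*)$. Therefore
$$f_t(c_t)-f_t(c^*)\le\langle g_t,c^*-c_t\rangle+\beta\big(f_t(c_t)+f_t(c^*)\big). \tag{3}$$
Clipping is Euclidean projection onto the cube, so
$$2\beta\langle g_t,c^*-c_{t+1}\rangle\le\|c^*-c_t\|_2^2-\|c^*-c_{t+1}\|_2^2 .$$
Summing gives $\sum_t\langle g_t,c^*-c_{t+1}\rangle\le6\rho/\beta$.

Coordinate $e$ moves away from $a_e$ in step $t$ only if $|\mu_{t,e}-a_e|\ge0.4$. Since $\|\mu_t-a\|_1\le10\rho$, at most $25\rho$ coordinates do so, each by at most $2\beta$. The total movement toward $a$ is at most the total movement away from it. As $|g_{t,e}|\le2$, we get $\sum_t\langle g_t,c_{t+1}-c_t\rangle\le200\beta\rho M$.

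Summing (3) and dividing by $\rho$,
$$(1-\beta)(1+8\alpha)M\le(1+\beta)(1+6\alpha)M+6/\beta+200\beta M .$$
Thus $(2\alpha-204\beta)M\le6/\beta$. So $M\le6/(\alpha\beta)<\beta^{-2}-1$. ∎

### 4.5 The Anonymizer

The scales are $\rho=(1+\alpha)^j/2$ for $j=0,1,\dots$, up to the first one that is at least $L$. Their number is $J=O(\Lambda/\alpha)$. Set
$$K=\frac{\ell mJ}\beta,\qquad \eta=\frac{\varepsilon}{36JK},\qquad b_\rho=\left\lceil\frac{4\sqrt\rho\,m}{\eta}\right\rceil,\qquad \Delta_\rho=\frac{\ell Jb_\rho}{\beta^6},\qquad \tau_\rho=m\Delta_\rho .$$
Then $\eta b_\rho\ge2m$, and (1) holds at every scale.

> **Algorithm 3: Online anonymizer**
>
> At each scale, draw a sketch and run Algorithm 1 on its buckets. Start a learner for each published bucket, and a queue for each template that a learner publishes. In round $i$:
>
> 1. At each scale, hand $S_i$ to the learner of the earliest published bucket containing it, if there is one.
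> 2. If $S_i$ receives offers, replace it by the offer from the smallest scale and put it in that template's queue. Otherwise withhold it.
> 3. Perform round $i$ of each copy of Algorithm 1, and run the learners' gates.
> 4. On each queue of scale $\rho$, run a gate with threshold $b_\rho/\alpha+b_\rho$. If it opens, release $b_\rho/\alpha$ copies of the template, labeled $\rho$, and empty the queue.

Ties are broken by a fixed rule, and output is cut off after $n$ copies.

**Theorem 2.** *Algorithm 3 is $(\varepsilon,\delta)$-private, runs in time $(nL/(\varepsilon\delta\gamma))^{O(\gamma^{-7})}$, and releases no spurious copy except with probability $\delta$. For every dataset and every $k$-anonymization of it, the expected number of records not served with ratio $1+\gamma$ is at most*
$$\gamma n+\kappa\sum_{\text{groups }G}\sqrt{1+r_G},\qquad\text{where }\kappa=O\big(\Lambda^8\varepsilon^{-1}\gamma^{-32}\big).$$
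*In particular, it is at most $2\gamma n$ if every $r_G\le r$ and $k\ge\kappa\sqrt{1+r}/\gamma$.*

*Proof.* The running time is polynomial in $2^m$ and the other parameters, since sketch bits can be sampled for an item when it first appears.

There are at most $3n^2J2^m\beta^{-2}$ gates. So, except with probability $e^{-m}$, no learner or queue gate errs by $b_\rho$. In that case every completed batch has between $b_\rho$ and $4b_\rho$ records, and no copy is spurious. For large $C$, all the exceptional events named in this proof, including those of Proposition 3, have total probability at most $\min(\delta,\alpha)/2$.

*Privacy.* Add the sketches, the thresholds and the vectors $\mu+\xi$ to the transcript. Everything published is then a function of this extended transcript.

Membership of $(i,S)$ in a batch or a queue is determined by that pair and the transcript. A pair is charged at most $K+1$ times per scale, and once more by a queue. So Proposition 1 applies with $H=3JK$. Since $m\le K$, the gates contribute at most $34\eta JK$.

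Let $D,D'$ differ at $i$. A noisy mean contributes only if its batch contains record $i$ under $D$ or under $D'$. There are at most $2J$ such batches. Fix one, and write $b=b_\rho$. Its two versions lie in one bucket and differ by adding, removing or replacing one record. Applying (i) to the $n+1$ records of $D$ and $D'$, the difference $v=\mu-\mu'$ of the means satisfies
$$\|v\|_\infty\le1/b\le\beta/8,\qquad \|v\|_1\le4\rho/b,\qquad\text{and hence}\qquad\|v\|_2\le2\sqrt\rho/b .$$

The support of $v$ has at most $(n+1)L$ items. Except with probability $2(n+1)Le^{-m/128}$, all of them have $|\xi_e|\le\beta/8$. The observed vector is then possible under both datasets, and its loss is
$$\frac m{\beta^2}\Big(\langle\xi,v\rangle+\tfrac12\|v\|_2^2\Big).$$

Put $y=\|v\|_2\sqrt m/\beta$, so that $y\le\eta/(2\beta\sqrt m)\le1$. Conditioning a centered Gaussian on a symmetric interval does not increase its moment generating function. So, except with probability $e^{-m/2}$, the loss is at most $y\sqrt m+y^2/2\le\eta/\beta\le\eta K$. The total loss is at most $36\eta JK=\varepsilon$.

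*Utility.* Let $R_i'=R_i$ if $r_i\le L$, and $R_i'=\emptyset$ otherwise. Let $\rho(i)$ be the least scale that is at least $\min(r_i,L)$. Then $d(S_i,R_i')\le\rho(i)$. Moreover,
$$\lfloor(1+8\alpha)\rho(i)\rfloor\le(1+\gamma)r_i. \tag{4}$$
Indeed, the left side is 0 if $r_i=0$, and otherwise $\rho(i)\le(1+\alpha)r_i$.

So record $i$ is served if it receives an offer at scale $\rho(i)$ and is eventually released. On the exceptional events we count every record as lost, at an expected cost of at most $\alpha n$. Otherwise $S_i\in B_{h(R_i')}$ at scale $\rho(i)$, and a record can be lost in only three ways.

*It is missed at scale $\rho(i)$.* Condition on the sketches, and let $\mathcal G_\rho=\{B_{h(R_i')}:\rho(i)=\rho\}$. Apply Proposition 2(b), with $u\le n$, at each scale where $\mathcal G_\rho$ is nonempty. The expected number of these losses is at most
$$144\beta n+3\sum_\rho\tau_\rho|\mathcal G_\rho| .$$
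A group $G$ contributes at most two buckets per scale, and only at scales up to $2(1+r_G)$. We have $\tau_\rho=O(\sqrt\rho\,m^3\ell^2J^3/(\varepsilon\beta^7))$. Summing the geometric series in $\sqrt\rho$ gives at most $\alpha n+\kappa\sum_G\sqrt{1+r_G}$.

*It joins a batch, or is still in a queue at the end.* By Proposition 4, a learner has at most $\beta^{-2}$ batches, counting the unfinished one, and at most $\beta^{-4}$ templates. A queue holds at most $2b_\rho/\alpha$ records. So each published bucket accounts for at most $b_\rho\beta^{-5}$ such losses. By Proposition 2(a), their expected total is at most
$$\sum_\rho b_\rho\beta^{-5}\cdot72\ell n/\Delta_\rho=72\beta n\le\alpha n .$$

*It is discarded when a queue is emptied.* An opening releases $b_\rho/\alpha$ records and discards at most $2b_\rho+1$. These losses total at most $3\alpha n$.

The terms proportional to $n$ sum to $6\alpha n\le\gamma n$. The last claim holds because there are at most $n/k$ groups. ∎

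The same proof applies to the first $t$ rounds and any $k$-anonymization of that prefix, with $\gamma t$ in place of $\gamma n$. We can also recover the total-cost objective of [22].

**Corollary 1.** *Let $\gamma<1/20$ and $k\ge\kappa\sqrt{1+L}/\gamma$. An $(\varepsilon,\delta)$-private algorithm outputs a dataset that, with probability at least $9/10$, arises from $D$ by withholding at most $20\gamma n$ records and making at most $(1+\gamma)\mathrm{OPT}_k$ edits to the rest.*

*Proof.* Run Algorithm 3 and keep the $\lceil(1-20\gamma)n\rceil$ copies with the smallest labels. Compare with an optimal $k$-anonymization. By Markov's inequality, with probability at least $9/10$, that many records escape all the losses counted above, and no exceptional event occurs. Each such record $i$ has label at most $\rho(i)$. A copy labeled $\rho$ is at most $\lfloor(1+8\alpha)\rho\rfloor$ edits from its record, so (4) gives the bound. ∎

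## 5. Extensions and Limits

### 5.1 Scaling to Large Datasets

The running time in Theorem 2 is dominated by the number of buckets. If we accept a constant ratio, each record need only lie in a few of them.

**Theorem 3.** *Fix $\gamma$ and $A\ge10$. The privacy and utility guarantees of Theorem 2 can be achieved with ratio $(1+\gamma)A$ and $\kappa=O_{A,\gamma}(\Lambda^8/\varepsilon)$. With probability at least $1-\delta$, the total running time is*
$$n\Big(L+\big(nL/(\varepsilon\delta)\big)^{O(\log A/A)}\Big)\Lambda^{O(1)} .$$

*Proof.* Take $m=\lceil C(\Lambda+A\ln(1/\alpha))\rceil$, sampling probability $q=1/(4\rho)$, and buckets of radius $m/(2A)$. Extend the scales up to $AL$.

Records more than $\rho$ apart differ in each bit with probability at least $(1-e^{-1/2})/2>0.19$. Sketches in a common bucket differ in at most $m/10$ bits. So, except with probability $(n+1)^2e^{-m/70}$, the records in each bucket have diameter at most $\rho$. This implies (i) and (ii).

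If $d(S,R)\le\rho/A$, then $S\in B_{h(R)}$ except with probability $e^{-m/(12A)}\le\alpha$. Let $\rho(i)$ now be the least scale that is at least $A\min(r_i,L)$. The proof of Theorem 2 goes through with an extra $\alpha n$ expected losses, and $7\alpha\le\gamma$.

At each scale a record lies in $V=\exp(O(m\log A/A))$ buckets, which can be enumerated. We skip the gates of buckets that have never contained a live record. By (2), this changes the execution with probability at most $3J(2/e)^m$, which the unused half of $\delta$ absorbs.

Every other gate has a fixed opening probability until its count changes. We therefore draw its geometric waiting time, keep it in a priority queue, and redraw it when the count changes. There are $O(nJV)$ changes and charges. By Proposition 4, the vector of each learner has support $O_\gamma(L)$, since a batch adds at most $2.5L$ items. The remaining work is $L\Lambda^{O(1)}$ per record. ∎

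### 5.2 Other Forms of Anonymization

Let $\mathcal T$ be any finite public set of values that may be released. Let $\mathrm{cost}(S,T)\in\{0,\dots,L\}\cup\{\infty\}$ take the place of $d(S,T)$. This covers suppression, generalization hierarchies, and editing by deletions alone.

**Corollary 2.** *There is an $(\varepsilon,\delta)$-private online anonymizer, with running time polynomial in $n$, $|\mathcal T|$, $\Lambda$ and $1/\gamma$, with the following property. Against any $k$-anonymization of finite cost, the expected number of records not served with ratio $1+\gamma$ is at most*
$$\gamma n+\frac nk\cdot\frac{\mathrm{poly}(\Lambda,\log|\mathcal T|,1/\gamma)}\varepsilon .$$

*Proof.* In Algorithm 3, take $m=\lceil C(\Lambda+\ln|\mathcal T|)\rceil$ and $b_\rho=\lceil2m/\eta\rceil$. Use the buckets $\{S:\mathrm{cost}(S,T)\le\rho\}$ for $T\in\mathcal T$. A published bucket offers $T$ itself, so no sketch or learner is needed. The analysis of the gates and the count of losses are unchanged. ∎

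### 5.3 Lower Bounds

The following bounds hold even offline and for any fixed ratio.

**Theorem 4.** *Let $A\ge1$ and let $r$ be a positive integer. Consider an $(\varepsilon,\delta)$-private algorithm that releases at most $k$ records on datasets of size $n=k$. Suppose that whenever $D$ has a $k$-anonymization with all $r_i\le r$, in expectation at least $4k/5$ records are released with at most $Ar$ edits each.*

*(a) Then $k=\Omega(\min(\sqrt r/\varepsilon,1/\delta))$, already for $|U|=L=\lceil20Ar\rceil$.*

*(b) If both the algorithm and the $k$-anonymization may only delete items, and $\delta\le\varepsilon/50$, then $k>r\lfloor1/\varepsilon\rfloor$ for large enough $|U|=L$.*

*Proof.* (a) Make each item $e$ *mixed* independently with probability $\phi=r/(20L)$. For a mixed item, draw $p_e$ with density $1/(\pi\sqrt{p(1-p)})$. For the other items, draw $p_e$ uniformly from $\{0,1\}$. Each record contains $e$ independently with probability $p_e$. Pad the output to $k$ records, and let $T$ be a uniformly random one.

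With probability at least $19/20$, at most $r$ items are mixed. In that case, replacing every record by $S_1$ takes at most $r$ edits each. So the expected number of unmixed items with $T_e\ne p_e$ is at most $L/4+Ar\le0.3L$. Writing $f_e(p)=\mathbb E[T_e\mid p_e=p]$, we obtain
$$\sum_e\big(f_e(1)-f_e(0)\big)\ge L-\frac{0.6L}{1-\phi}\ge L/3 .$$

For mixed $e$, put $y_{ie}=(S_{ie}-p_e)/\sqrt{p_e(1-p_e)}$, and let $Z_i=\sum_{e\text{ mixed}}T_ey_{ie}$. Differentiating the Bernoulli likelihood gives $\mathbb E[T_e\sum_iy_{ie}\mid p_e=p]=\sqrt{p(1-p)}\,f_e'(p)$. Integrating over $p$ yields $\sum_i\mathbb EZ_i\ge\phi L/(3\pi)$.

Define $Z_i'$ with the same $y_{ie}$, but with $T$ computed after record $i$ is resampled. Then $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le\phi L$. Both $|Z_i|$ and $|Z_i'|$ are at most $\sum_e|y_{ie}|$, whose expectation is at most $\phi L$. Condition on the $p_e$ and on both datasets, and apply privacy to the positive and negative parts separately. After averaging,
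$$\mathbb EZ_i\le(e^\varepsilon-1)\sqrt{\phi L}+2\delta\phi L .$$
Since $\phi L=r/20$, summing over $i$ proves (a).

(b) Suppose $k\le r\lfloor1/\varepsilon\rfloor$, and take $L\ge10k(Ar+1)$. Split the records into at most $r$ blocks, each of size at most $1/\varepsilon$. All records of block $j$ equal $U\setminus\{e_j\}$, where the $e_j$ are independent and uniform. Deleting every $e_j$ is a $k$-anonymization with all $r_i\le r$.

If a record of block $j$ is released with at most $Ar$ deletions, then $e_j$ is absent from some released set of size at least $L-Ar-1$. Were block $j$ replaced by copies of $U$, this event would have probability at most $k(Ar+1)/L\le1/10$. By group privacy, its true probability is at most $e/10+e\delta/\varepsilon<1/2$. So fewer than $k/2$ records are released as required in expectation, a contradiction. ∎

For constant $\gamma\le1/10$ and sufficiently small $\delta$, part (a) matches Theorem 2 up to logarithmic factors. Part (b) shows that permitting additions, as Motwani and Nabar did, is what makes the square root possible.

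### 5.4 Discussion

**Privacy:** The guarantee protects whole records, so sessions need not be split into threads. It covers fake records fixed in advance. We have not proved it for records chosen in response to the transcript, because the sensitivity bound uses the independence of the sketch from the data. The curator is trusted, and its internal state is not protected.

**Utility:** The guarantee concerns the total number of lost records. These could include an entire group that is small relative to $n$. Records are replaced on arrival, but their copies are released later, in blocks.

**Parameters:** The time in Theorem 2 is polynomial for fixed $\gamma$ and inverse-polynomial $\varepsilon$ and $\delta$. We have not optimized $\kappa$, and its present value is too large for practical use.

## 6. Summary and Future Work

We have shown that for $k\ge\tilde O(\sqrt r/\varepsilon)$, set-valued records can be anonymized on arrival, with differential privacy, almost as well as by the best offline $k$-anonymization. The proof rests on a private algorithm for online set cover, and the dependence on $r$ and $\varepsilon$ cannot be improved beyond logarithmic factors.

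It remains open whether the losses can be bounded within every group separately, and whether the same threshold suffices against adaptively chosen streams. Reducing the logarithmic factors enough for use on real query logs is another natural goal.
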